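# Strong Stationarity Along the Pareto Front of Multiobjective MPECs and Bilevel Programs

Claude

*Autonomous unpublished manuscript*

For a mathematical program with equilibrium constraints (MPEC) that has one smooth objective, the linear independence constraint qualification (MPEC LICQ) makes every local solution strongly stationary. With $N\ge2$ objectives it does not. We determine how large the set of exceptional objective values can be. For continuously differentiable data, the values of the local weak Pareto solutions that satisfy MPEC LICQ but are not strongly stationary form a countable union of sets that we call creases. Each crease lies in a Lipschitz graph of dimension $N-2$, so two objectives allow only countably many exceptional values. Conversely, every countable union of creases consists of exceptional values of a bilevel program, of any prescribed finite smoothness, whose lower level is a projection onto a half-line. If MPEC LICQ is replaced by affinity of the constraint functions, one weight vector serves all branches outside a set of values of zero $(N-1)$-dimensional measure. For $N\ge3$ that set can have dimension at least $N-1-1/(N-1)$. We give consequences for closed preferences with pointed normal cones and for the KKT and combined reformulations of bilevel programs.

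*Key words:* multiobjective optimization; bilevel programming; complementarity constraints; strong stationarity; Pareto front; rectifiable set

*MSC2020 subject classification:* Primary: 90C29, 90C33; secondary: 90C46, 28A78

## 1. Introduction.

Let $F\colon R^n\times R^m\to R^N$. We study the multiobjective bilevel program

$$\text{(BLPP)}\qquad \min_{x,y}\ F(x,y)\quad\text{s.t.}\quad y\in S(x),\quad G(x,y)\le0,$$

in which $S(x)$ is the set of minimizers of $f(x,\cdot)$ subject to $g(x,y)\le 0$. The maps $F,G$ are $C^1$, the maps $f,g$ are $C^2$, and $g$ has $p$ components. Substituting the lower-level Karush-Kuhn-Tucker (KKT) system for $y\in S(x)$ gives the MPEC

$$\begin{aligned}\text{(KP)}\qquad \min_{x,y,u}\ &F(x,y)\\ \text{s.t. }&\nabla_yf(x,y)+\nabla_yg(x,y)^Tu=0,\\ &0\le -g(x,y)\perp u\ge0,\qquad G(x,y)\le0.\end{aligned}$$

Inequalities between vectors are componentwise. A feasible point $\bar z$ is a *local weak Pareto solution* if no nearby feasible $z$ satisfies $F(z)<F(\bar z)$. Every local Pareto solution has this property.

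Ye [17] developed Clarke, Mordukhovich, strong, and piecewise (C-, M-, S-, and P-) stationary conditions for these problems. Theorems 2.1(III), 3.1(III), and 4.1(III) of that paper assert S-stationarity under MPEC LICQ, as in the case of one smooth objective (Scheel and Scholtes [12]). Ye and Zhang [18] later showed that this implication fails for a nonsmooth objective. With two objectives it fails even for linear ones. Consider

$$\min\ (2x-y,\,-x-y)\quad\text{s.t.}\quad y\in\arg\min\{\tfrac12(y-x)^2: y\ge0\}.$$

The attainable values are $(x,-2x)$ for $x\ge0$ and $(2x,-x)$ for $x\le0$, so every feasible point is Pareto optimal. The constraints of (KP) are $u=y-x$ and $0\le y\perp u\ge0$, and they satisfy MPEC LICQ. At the origin, S-stationarity requires a weighted sum of the objectives to be nondecreasing along both feasible directions $(1,1,0)$ and $(-1,0,1)$. This is impossible, because both objectives decrease along the sum of these directions. The gap in the proof is in Ye [17, Proposition 2.2]: an index that is biactive at a limit point need not be biactive along the approximating sequence.

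The example is an instance of a known phenomenon. MPEC LICQ implies Guignard's constraint qualification (Flegel and Kanzow [5]), but that qualification does not guarantee multipliers when there are several objectives (Wang and Yang [15], Aghezzaf and Hachimi [1]).

In the example, however, S-stationarity fails at only one value, the corner of the Pareto front. This suggests the question of this paper: *on how much of the Pareto front can strong stationarity fail under MPEC LICQ?* The front typically has dimension $N-1$. For $C^1$ data, and without any genericity assumption, we prove the following.

* The exceptional values form a countable union of creases, and hence lie in countably many Lipschitz graphs of dimension $N-2$. Outside a set of zero $(N-2)$-dimensional measure, the strong sign rule is lost at no more than one biactive index (Theorem 3.1).
* For weak Pareto solutions this description is exact. Every countable union of creases is contained in the exceptional set of a problem with one complementarity pair and any prescribed finite smoothness (Theorems 3.2 and 4.1).
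* For $N\ge3$, MPEC LICQ cannot be weakened to Guignard's qualification. Even with linear constraint functions, the exceptional set can then have dimension at least $N-1-1/(N-1)$ (Theorem 3.3).
* For a possibly nonconvex lower level, the exceptional values under MPEC LICQ are countably $(n-1)$-rectifiable, with no calmness assumption. If $N\le n$, they can fill a hyperplane even under partial calmness (Theorem 5.1).

The earlier results that we know are of two kinds. Pointwise results either weaken the conclusion to M-stationarity (Ye and Zhu [19], Ye [17]) or strengthen the constraint qualification (Haeser and Ramos [6]). For one objective, conditions between M- and S-stationarity are given by Benko and Gfrerer [3], Harder [7], and Wang and Biegler [14]. Generic results perturb the problem and apply Sard's theorem (Scholtes and Stöhr [13]), which requires smoothness depending on the dimension. To our knowledge, the size of the exceptional set of a fixed multiobjective problem has not been studied.

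Several of our tools are borrowed. Covering a set by Lipschitz graphs through one-sided derivative bounds is a classical method; see Saks [11, Chapter IX] and Zajíček [20]. Pairs of complementary branches are used for one objective by Pang and Fukushima [10] and Benko and Gfrerer [3]. Lemma 3.1 adapts constructions of Whitney [16] and Kaufman [8]. The link between these ideas is that, under MPEC LICQ, every linearized direction is a sum of just *two* feasible directions.

Section 2 introduces creases and proves a theorem for arbitrary feasible sets. Section 3 applies it to MPECs and establishes sharpness. Sections 4 and 5 treat the KKT approach and the combined approach to (BLPP).

## 2. Preliminaries and preliminary results.

We write $\mathbf 1=(1,\dots,1)\in R^N$ and $\Delta=\{\lambda\ge0:\langle\lambda,\mathbf 1\rangle=1\}$. Elements of $\Delta$ are called *weights*. The Euclidean norm is $|\cdot|$, the maximum norm is $\|\cdot\|$, and $\mathcal H^k$ is the $k$-dimensional Hausdorff measure. A ball is *rational* if its center and radius are rational. For the facts from measure theory that we use, see Mattila [9].

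### 2.1. Small sets of values.

A set is *countably $k$-rectifiable* if it is covered by countably many Lipschitz images of $R^k$. For $k=0$ this means countable, and for $k=-1$ we take it to mean empty.

**Definition 2.1 (Crease).** A set $E\subseteq R^N$ is a *crease* if there are $v\in R^N$ and $\varepsilon>0$ such that

$$r+tv-\varepsilon|t|\mathbf 1<r'\quad\text{holds for no } r,r'\in E,\ t\in R. \tag{1}$$

A countable union of creases is a *$\sigma$-crease*.

Equivalently, whenever $\|w-v\|\le\varepsilon$, no point of $E+Rw$ strictly dominates another. Subsets and closures of creases are creases. An example is $\{r:r_1=r_2=0\}$, with $v=(1,-1,0,\dots,0)$ and $\varepsilon=1/2$.

**Lemma 2.1.** *If $E$ is a nonempty crease, then $N\ge2$ and $E$ lies in the graph of a Lipschitz map over a subspace of dimension $N-2$. Hence every $\sigma$-crease is countably $(N-2)$-rectifiable.*

*Proof.* Taking $r=r'$ and $t=\pm1$ in (1) shows that $v$ has a positive and a negative component. Thus $v$ and $\mathbf 1$ are linearly independent.

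For $r,r'\in E$ write $r'-r=tv+s\mathbf 1+\eta$, with $\eta$ orthogonal to $v$ and $\mathbf 1$. By (1), the vector $(s+\varepsilon|t|)\mathbf 1+\eta$ is not strictly positive, so $s+\varepsilon|t|\le\|\eta\|$. Exchanging $r$ and $r'$ gives
$$|s|+\varepsilon|t|\le\|\eta\|.$$
Therefore $E$ is a Lipschitz graph over a subset of $\{v,\mathbf 1\}^\perp$. The map extends to the whole subspace as a Lipschitz map. □

### 2.2. Sums of feasible directions.

For $\bar z\in\Omega\subseteq R^\nu$, let $T(\bar z;\Omega)$ be the contingent cone. It contains the cone of attainable directions
$$T^a(\bar z;\Omega)=\{d:\operatorname{dist}(\bar z+td,\Omega)=o(t)\text{ as }t\downarrow0\}.$$
A *descent pair* at $\bar z$ is a pair $d^1,d^2\in T^a(\bar z;\Omega)$ with $\nabla F(\bar z)(d^1+d^2)<0$.

**Theorem 2.1.** *Let $\Omega\subseteq R^\nu$ and $F\colon R^\nu\to R^N$ be arbitrary. There exist a set $E_0$ with $\mathcal H^{N-1}(E_0)=0$, a $\sigma$-crease $E_1$, and a set $E_2$ that is empty for $N\le2$ and $\mathcal H^{N-2}$-null for $N\ge3$, with the following properties. Let $\bar z$ be a local weak Pareto solution on $\Omega$ at which $F$ is differentiable.*

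(I) *If $F(\bar z)\notin E_1$, there is no descent pair at $\bar z$.*

(II) *If $F(\bar z)\notin E_2$ and there is a descent pair at $\bar z$, then there is a subspace $Z\subseteq R^N$ of dimension $N-2$ such that $\nabla F(\bar z)d<\zeta$ holds for no $d\in T^a(\bar z;\Omega)$ and $\zeta\in Z$.*

(III) *If $F(\bar z)\notin E_0$, some $\lambda\in\Delta$ satisfies $\langle\lambda,\nabla F(\bar z)d\rangle\ge0$ for all $d\in T(\bar z;\Omega)$.*

*Proof.* (I) Let $B\subseteq R^\nu$ be a rational open ball, let $v$ be a rational vector, and let $\varepsilon,\delta>0$ be rational. Denote by $E(B,v,\varepsilon,\delta)$ the set of $r\in R^N$ such that

(a) no $z\in\Omega\cap B$ satisfies $F(z)<r$;

(b) for each $|t|\le\delta$, some $z\in\Omega\cap B$ satisfies $F(z)\le r+tv-\varepsilon|t|\mathbf 1$.

Let $r,r'$ belong to this set. Applying (b) to $r$ and (a) to $r'$ shows that

$$r+tv-\varepsilon|t|\mathbf 1<r'\quad\text{holds for no }|t|\le\delta. \tag{2}$$

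With $r=r'$ and $t=\pm\delta$, we find that each of $v$ and $-v$ has a component at least $\varepsilon$. So for $|t|>\delta$, some component of $tv-\frac\varepsilon2|t|\mathbf 1$ exceeds $\varepsilon\delta/2$. Together with (2), this shows that every subset of $E(B,v,\varepsilon,\delta)$ of diameter at most $\varepsilon\delta/2$ is a crease with parameters $(v,\varepsilon/2)$. Divide each $E(B,v,\varepsilon,\delta)$ into countably many such subsets, and let $E_1$ be the union of all of them.

Suppose that $d^1,d^2$ is a descent pair at $\bar z$. Since $\nabla F(\bar z)d^1<-\nabla F(\bar z)d^2$, there are rational $v$ and $\varepsilon>0$ with
$$\nabla F(\bar z)d^1<v-\varepsilon\mathbf 1,\qquad \nabla F(\bar z)d^2<-v-\varepsilon\mathbf 1.$$
Choose $B\ni\bar z$ such that (a) holds for $r=F(\bar z)$. Property (b) then holds for small $\delta$: use points $\bar z+td^1+o(t)$ of $\Omega$ for $t>0$, points $\bar z+|t|d^2+o(|t|)$ for $t<0$, and $\bar z$ for $t=0$. Hence $F(\bar z)\in E_1$.

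(II) For $N=1$ there is no descent pair, by (I) and Lemma 2.1. For $N=2$ take $Z=\{0\}$. Let $N\ge3$.

By Lemma 2.1, the closure of each crease $E$ constructed above has the form $\varphi(D)$. Here $D\subseteq R^{N-2}$ is closed, and $\varphi\colon R^{N-2}\to R^N$ is Lipschitz with $|\varphi(\eta)-\varphi(\eta')|\ge|\eta-\eta'|$. By the theorems of Lebesgue and Rademacher, almost every $\eta\in D$ is both a density point of $D$ and a point of differentiability of $\varphi$. Let $E_2$ be the union, over all these creases, of the images of the remaining points of $D$. This set is $\mathcal H^{N-2}$-null.

Under the hypotheses of (II), $F(\bar z)$ lies in one of the creases $E$ whose ball $B$ contains $\bar z$. Moreover, $F(\bar z)=\varphi(\eta)$ for a density point $\eta$ at which $\varphi$ is differentiable. The range $Z$ of $\nabla\varphi(\eta)$ has dimension $N-2$, and
$$\operatorname{dist}(F(\bar z)+t\zeta,E)=o(t)\qquad\text{for all }\zeta\in Z.$$
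If $\nabla F(\bar z)d<\zeta$ for an attainable $d$, then for small $t>0$ we obtain $z\in\Omega\cap B$ and $r'\in E$ with $F(z)<r'$. This contradicts (a).

(III) For each rational open ball $B$ put
$$\phi_B(r)=\inf_{z\in\Omega\cap B}\max_i\,(F_i(z)-r_i),$$
and keep only the balls for which this function is finite. Then $\phi_B$ is Lipschitz and nonincreasing, and $\phi_B(r+t\mathbf 1)=\phi_B(r)-t$. Its zero set is the Lipschitz graph $\{\eta+\phi_B(\eta)\mathbf 1:\eta\perp\mathbf 1\}$. By Rademacher's theorem on $\mathbf 1^\perp$, the zeros at which $\phi_B$ is not differentiable form an $\mathcal H^{N-1}$-null set. Let $E_0$ be the union of these sets.

Choose $B\ni\bar z$ on which $\bar z$ is weakly Pareto optimal. Then $\phi_B(F(\bar z))=0$, while $\phi_B\circ F\le0$ on $\Omega\cap B$. If $F(\bar z)\notin E_0$, the vector $\lambda=-\nabla\phi_B(F(\bar z))$ belongs to $\Delta$, and the chain rule gives the assertion. □

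**Remark 2.1.** Part (III) follows the familiar argument that calmness holds for almost every right-hand side (Clarke [4, §6.4]). It excludes descent along sums of any number of feasible directions. Part (I) treats only sums of two, but it has a much smaller exceptional set. Theorem 3.3 with $N=3$ shows that (I) is false for sums of three.

## 3. Strong stationarity for multiobjective MPECs.

In this section we consider

$$\text{(MPEC)}\qquad\min\ F(z)\quad\text{s.t.}\quad g(z)\le0,\quad h(z)=0,\quad 0\le G(z)\perp H(z)\ge0,$$

where $g,h,G,H$ now denote arbitrary $C^1$ maps. The feasible region is $\mathcal F$.

### 3.1. Necessary optimality conditions.

At $\bar z\in\mathcal F$, let $I_g$ be the active set of $g$. Let $\alpha$, $\beta$, and $\gamma$ be the sets of indices with $G_i=0<H_i$, with $G_i=H_i=0$, and with $G_i>0=H_i$, respectively. Consider the system

$$\nabla F(\bar z)^T\lambda+\sum_{i\in I_g}\lambda^g_i\nabla g_i(\bar z)+\sum_i\lambda^h_i\nabla h_i(\bar z)-\sum_{i\in\alpha\cup\beta}\lambda^G_i\nabla G_i(\bar z)-\sum_{i\in\gamma\cup\beta}\lambda^H_i\nabla H_i(\bar z)=0,\qquad\lambda^g\ge0. \tag{3}$$

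**Definition 3.1 (Stationary Conditions).** The point $\bar z$ is *S-stationary* if (3) has a solution with $\lambda\in\Delta$ and $\lambda^G_i,\lambda^H_i\ge0$ for all $i\in\beta$. It is *M-stationary* if (3) has a solution with $\lambda\in\Delta$ in which, for each $i\in\beta$, these two multipliers are both positive or have product zero. A weight $\lambda$ *serves the branch* $P\subseteq\beta$ if (3) has a solution with $\lambda_i^G\ge0$ on $P$ and $\lambda^H_i\ge0$ on $\beta\setminus P$.

P-stationarity in Ye [17] says that each branch is served by some weight, which may depend on the branch.

The linearization cone $\mathcal L$ consists of the directions $d$ with
$$\nabla g_i^Td\le0\ (i\in I_g),\quad\nabla h\,d=0,\quad\nabla G_i^Td=0\ (i\in\alpha),\quad\nabla H_i^Td=0\ (i\in\gamma),\quad\nabla G_i^Td,\ \nabla H_i^Td\ge0\ (i\in\beta),$$
all gradients being taken at $\bar z$. For $P\subseteq\beta$ put
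$$\mathcal L_P=\{d\in\mathcal L:\nabla H_i^Td=0\ (i\in P),\ \ \nabla G_i^Td=0\ (i\in\beta\setminus P)\}.$$

We use three standard facts.

(F1) By Farkas' lemma, $\lambda$ serves $P$ exactly when it is nonnegative on $\nabla F(\bar z)\mathcal L_P$. It gives S-stationarity exactly when it is nonnegative on $\nabla F(\bar z)\mathcal L$.

(F2) By separation, a convex cone in $R^N$ contains no strictly negative vector exactly when some weight is nonnegative on it.

(F3) We have $\mathcal L_P\subseteq T^a(\bar z;\mathcal F)$ for every $P$ if $g,h,G,H$ are affine (MPEC linear CQ), or if every branch satisfies the Mangasarian-Fromovitz condition (MPEC piecewise MFCQ). The latter follows from MPEC LICQ, which is linear independence of the constraint gradients in (3).

**Theorem 3.1.** *Let $E_0,E_1,E_2$ be the sets of Theorem 2.1 for $F$ and $\mathcal F$. Let $\bar z$ be a local weak Pareto solution of (MPEC) at which $F$ is differentiable.*

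(I) *If MPEC LICQ holds at $\bar z$ and $F(\bar z)\notin E_1$, then $\bar z$ is S-stationary.*

(II) *If MPEC LICQ holds at $\bar z$ and $F(\bar z)\notin E_2$, then $\bar z$ is M-stationary with multipliers that satisfy $\lambda^G_i,\lambda^H_i\ge0$ for all but at most one $i\in\beta$.*

(III) *Assume MPEC linear CQ or MPEC piecewise MFCQ at $\bar z$. If $F(\bar z)\notin E_1$, any two branches are served by a common weight. One weight serves all branches if $F(\bar z)\notin E_0$, or if $N=2$ and $F(\bar z)\notin E_1$.*

*Proof.* (I) Suppose that $\bar z$ is not S-stationary. By (F1) and (F2), some $d\in\mathcal L$ has $\nabla F(\bar z)d<0$. By MPEC LICQ there is $d^2$ that satisfies $\nabla H_i^Td^2=\nabla H_i^Td$ for $i\in\beta$ and is orthogonal to all other constraint gradients in (3). Then
$$d^2\in\mathcal L_\emptyset,\qquad d^1:=d-d^2\in\mathcal L_\beta.$$
By (F3) this is a descent pair, so $F(\bar z)\in E_1$.

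(II) We may assume that $\bar z$ is not S-stationary. Then there is a descent pair, and Theorem 2.1(II) provides a subspace $Z$. Applying (F2) to $\nabla F(\bar z)\mathcal L_P+Z$, we see that each branch is served by a weight in $\Delta\cap Z^\perp$. Because $\dim Z^\perp=2$, this set is a segment.

Let $\Lambda$ be the closed subsegment on which (3) is solvable. By MPEC LICQ the multipliers are linear functions of $\lambda\in\Lambda$. Hence
$$J_i=\{\lambda\in\Lambda:\lambda_i^G\ge0\},\qquad J_i'=\{\lambda\in\Lambda:\lambda_i^H\ge0\}\qquad(i\in\beta)$$
are compact intervals. Since every branch is served, they are nonempty, and any two with different indices meet. They have no common point, because $\bar z$ is not S-stationary. By Helly's theorem on a line, $J_j\cap J'_j=\emptyset$ for some $j$.

Let $\lambda$ be the point of $J_j$ nearest to $J_j'$. By continuity, $\lambda^G_j=0$ there. Each interval with index $i\ne j$ meets both $J_j$ and $J'_j$, and therefore contains $\lambda$. This weight has the required multipliers.

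(III) If $F(\bar z)\notin E_1$, the cone $\nabla F(\bar z)(\mathcal L_P+\mathcal L_{P'})$ contains no strictly negative vector. So (F2) gives a common weight for $P$ and $P'$. When $N=2$, the weights serving a branch form an interval, and finitely many pairwise intersecting intervals have a common point. If $F(\bar z)\notin E_0$, use Theorem 2.1(III) and (F3). □

**Remark 3.1.** For $N=1$ the set $E_1$ is empty, and (I) is the classical theorem. For $N=2$ it is countable, whatever the numbers of variables and complementarity pairs. The interval argument in (II) is the one-dimensional case of Lovász's colorful Helly theorem; see Bárány [2].

We next allow the preferences of Ye [17]. Let $\prec$ be a nonreflexive relation on $R^N$, and put $l(r)=\{r':r'\prec r\}$. The preference is *closed* if $r\in\overline{l(r)}$ for all $r$, and if $r\prec s$ implies $\overline{l(r)}\subseteq l(s)$. A feasible $\bar z$ is a *local solution* if no nearby feasible $z$ has $F(z)\prec F(\bar z)$.

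The extended normal cone $N_+(\bar r)$ consists of the limits of proximal normals to $\overline{l(r_k)}$ at points $r_k'$, where $r_k,r_k'\to\bar r$. We call it *pointed* if some $v$ satisfies

$$\langle\zeta,v\rangle<0\qquad\text{for all nonzero }\zeta\in N_+(\bar r). \tag{4}$$

**Corollary 3.1.** *Let $F$ be differentiable. There is a countably $(N-2)$-rectifiable set $E$, independent of the preference, with the following property. Let $\bar z$ be a local solution of (MPEC) for a closed preference. If MPEC LICQ holds at $\bar z$, the cone $N_+(F(\bar z))$ is pointed, and $F(\bar z)\notin E$, then (3) holds with a nonzero $\lambda\in\operatorname{co}N_+(F(\bar z))$ and $\lambda_i^G,\lambda_i^H\ge0$ for all $i\in\beta$.*

*Proof.* Put $\bar r=F(\bar z)$. We first show that, for each $v$ satisfying (4), there is $\delta>0$ with

$$\bar r+tw\prec\bar r\qquad\text{whenever }0<t\le\delta,\ |w-v|\le\delta. \tag{5}$$

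By compactness of the unit sphere, there is $\rho>0$ such that $\langle\zeta,w\rangle\le0$ whenever $|w-v|\le\rho$ and $\zeta$ is a proximal normal to $\overline{l(r)}$ at $r'$, with $r,r'$ within $\rho$ of $\bar r$. Choose $\delta\le\rho/2$ with $3\delta(|v|+\rho)\le\rho$.

Given $t,w$ as in (5), take $r\prec\bar r$ with $|r-\bar r|\le t\rho/2$. Put $w'=w+(\bar r-r)/t$, so that $|w'-v|\le\rho$, and let
$$\psi(\tau)=\operatorname{dist}\big(r+\tau w',\overline{l(r)}\big)^2,\qquad0\le\tau\le t.$$
We have $\psi(0)=0$, and the nearest points in this formula lie within $\rho$ of $\bar r$. The choice of $\rho$ therefore gives $\psi(\tau+\tau')\le\psi(\tau)+\tau'^2|w'|^2$ for $\tau'\ge0$. Subdividing $[0,t]$ more and more finely yields $\psi(t)=0$. Thus $\bar r+tw\in\overline{l(r)}\subseteq l(\bar r)$, which is (5).

In particular $N_+(\bar r)\ne\{0\}$, since otherwise $v=0$ would give $\bar r\prec\bar r$. The convex hull of the unit vectors in $N_+(\bar r)$ is compact, and by pointedness it does not contain $0$. If the conclusion fails, this hull misses the dual cone of $\nabla F(\bar z)\mathcal L$. Separation then gives $d\in\mathcal L$ such that $v=\nabla F(\bar z)d$ satisfies (4). In particular $v\neq0$.

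Take $\delta<|v|$ in (5). There is an invertible rational matrix $A$ such that the simplicial cone $\{\xi:A\xi<0\}$ contains $v$ and lies in the cone generated by the $\delta$-ball about $v$. By (5) and continuity, $\bar z$ is a local weak Pareto solution for the objective $AF$. It is not S-stationary for that objective, since $A\nabla F(\bar z)d<0$. So $A\bar r$ belongs to the $\sigma$-crease $E_1(AF)$ of Theorem 3.1. Let $E$ be the union of the sets $A^{-1}E_1(AF)$ over all invertible rational $A$. □

Theorem 3.1 also has a consequence for one objective. Recall that MPEC MFCQ holds if the gradients of $h,G,H$ in (3) are linearly independent and some direction orthogonal to them strictly decreases every active $g_i$.

**Corollary 3.2.** *Let $N=1$, let $F$ be $C^1$, and replace $g(z)\le0$ by $g(z)\le b$, where $b\in R^p$. For all $b$ outside a countably $(p-1)$-rectifiable set, every local minimizer satisfying MPEC MFCQ is S-stationary.*

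*Proof.* Let $\bar z$ be such a minimizer, with active set $I$. It is a local weak Pareto solution for $(F,g_I)$ subject to the equality and complementarity constraints alone, and these satisfy MPEC LICQ. By Theorem 3.1(I), it is S-stationary for this problem unless $(F(\bar z),b_I)$ lies in a fixed countably $(|I|-1)$-rectifiable set. Over all $I$, this excludes a countably $(p-1)$-rectifiable set of vectors $b$. MPEC MFCQ forces the weight of $F$ to be positive, and we divide by it. □

### 3.2. Sharpness.

Fix an integer $\kappa\ge1$, and put $\nu=2\kappa N$.

**Lemma 3.1.** *For each nonempty compact $K\subseteq R^N$ there is a $C^\kappa$ map $\Phi\colon R^\nu\to R^N$ with $K\subseteq\Phi([0,1]^\nu)$ and $\Phi(R^\nu)\subseteq K+R^N_+$.*

*Proof.* After scaling and translation, $K\subseteq Q_0=[0,1]^N$. Subdivide $Q_0$ repeatedly into $4^{\kappa N}=2^\nu$ equal closed cubes. Let $c(Q)$ be the largest vertex of a cube $Q$, and let $Q^+$ be its parent.

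In $R^\nu$, start from $[0,1]^\nu$ and repeatedly replace each cube by its $2^\nu$ corner cubes with one third of its side. Match the two trees of cubes by a bijection $Q\mapsto Q'$ that respects parents.

For $Q$ of generation $k\ge1$, let $\chi_Q\colon R^\nu\to[0,1]$ be a smooth function that equals $1$ within distance $3^{-k-2}$ of $Q'$ and vanishes beyond distance $3^{-k-1}$, in the maximum norm. Take all these functions to be translates and rescalings of a single function. Functions of the same generation have disjoint supports, and $\chi_{Q^+}=1$ on the support of $\chi_Q$ when $k\ge2$. Define
$$\Phi=c(Q_0)+\sum_{Q\ne Q_0,\ Q\cap K\ne\emptyset}\chi_Q\,\big(c(Q)-c(Q^+)\big).$$
The sum over generation $k$ has $C^\kappa$ norm $O((3/4)^{\kappa k})$, so $\Phi$ is $C^\kappa$.

The cubes in the sum with $\chi_Q(w)>0$ form a descending chain. If the chain is empty, then $\Phi(w)=c(Q_0)$. If it ends at $Q$, then $\Phi(w)$ lies on the segment from $c(Q)$ to $c(Q^+)$, so $\Phi(w)\ge c(Q)$. In both cases $\Phi(w)\in K+R^N_+$. If the chain is infinite, then $\Phi(w)$ is the common point of its cubes, and this point belongs to $K$. Finally, every point of $K$ lies in an infinite chain $(Q_k)$, and it is the image of the common point of the cubes $Q_k'$. □

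For $\ell\ge2$ consider the problem

$$\min_{w\in R^\nu,\ s\in R^\ell}F(w,s)\quad\text{s.t.}\quad0\le s_i\perp s_j\ge0\quad(1\le i<j\le\ell). \tag{6}$$

The constraints say that $s$ lies on one of the nonnegative coordinate axes. For $\ell=2$ they satisfy MPEC LICQ everywhere.

**Lemma 3.2.** *For $k=1,2,\dots$, let $K_k\subseteq R^N$ be nonempty and compact. Suppose that $a^k_1,\dots,a^k_\ell\in R^N$ satisfy $\sum_ja_j^k<0$, and that*

$$r+ta^k_j<r'\quad\text{holds for no }r,r'\in K_k,\ t\ge0,\ 1\le j\le\ell. \tag{7}$$

*Then there is a $C^\kappa$ objective $F$ for which every point of $\bigcup_kK_k$ is the value of a local weak Pareto solution of (6) at which no weight serves all branches. In particular, these solutions are not S-stationary.*

*Proof.* Let $\Phi_k$ be the map of Lemma 3.1 for $K_k$, and put $\omega_k=(4k,0,\dots,0)$. Let $\theta$ be smooth, equal to $1$ near $[0,1]^\nu$, and supported in $(-1,2)^\nu$. Set
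$$F(w,s)=\sum_k\theta(w-\omega_k)\Big[\Phi_k(w-\omega_k)+\sum_js_ja^k_j\Big].$$
Each $r'\in K_k$ equals $F(\bar w,0)$ for some $\bar w\in\omega_k+[0,1]^\nu$. At a nearby feasible point we have $F\ge r+ta_j^k$ for some $r\in K_k$, $t\ge0$, and $j$. By (7), $(\bar w,0)$ is a local weak Pareto solution.

Each coordinate direction of $s$ belongs to some $\mathcal L_P$. A weight serving all branches would therefore be nonnegative on every $a_j^k$. This contradicts $\sum_ja^k_j<0$. □

**Theorem 3.2.** *Let $N\ge2$ and $\kappa\ge1$. For a set $E\subseteq R^N$ the following are equivalent.*

(i) *$E$ is a $\sigma$-crease.*

(ii) *For some (MPEC) with $C^1$ data, every point of $E$ is the value of a local weak Pareto solution that satisfies MPEC LICQ and is not S-stationary.*

(iii) *Statement (ii) holds for a problem (6) with $\ell=2$ and a $C^\kappa$ objective.*

*Proof.* Statement (iii) is a special case of (ii), and (ii) implies (i) by Theorem 3.1(I). Assume (i), and cover $E$ by a sequence of nonempty compact creases. For a crease with parameters $(v,\varepsilon)$, take $a_1=v-\varepsilon\mathbf 1$ and $a_2=-v-\varepsilon\mathbf 1$. Their sum is strictly negative, and (7) is exactly (1). Lemma 3.2 gives (iii). □

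For $\ell\ge3$, MPEC LICQ fails in (6). However, at every feasible point the cone $\mathcal L$ is still the convex hull of the contingent cone. Thus Guignard's qualification holds, and every local minimizer of one smooth objective is S-stationary.

**Theorem 3.3.** *Let $N\ge3$, $\ell=N$, and $\kappa\ge1$. There is a $C^\kappa$ objective in (6) for which the values of the local weak Pareto solutions at which no weight serves all branches form a set of Hausdorff dimension at least*
$$N-1-\frac1{N-1}.$$

*Proof.* Fix $k\ge1$ and put $\pi_i=1+i\,k\,N!$ for $i=1,\dots,N$. These integers are pairwise coprime, since a prime dividing two of them would also divide $kN!$. Put $M=\pi_1^{N-1}$, and let $D_i$ be the set of multiples of $\pi_i$ in $[0,M)$. Because $\pi_i\le N\pi_1$, we have $|D_i|\ge\pi_1^{N-2}/N$. Define
$$X=\Big\{\sum_{q=0}^\infty(5M)^{-q}b^q:\ b^q\in D_1\times\dots\times D_N\Big\}.$$
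The terms with $q\ge1$ contribute a number in $[0,1/4)$ to each coordinate. Hence $X$ is a self-similar compact set with disjoint pieces, and (Mattila [9, Theorem 4.14])

$$\dim X=\frac{\sum_i\log|D_i|}{\log5M}\ge\frac{N(N-2)\log\pi_1-N\log N}{(N-1)\log\pi_1+\log5}. \tag{8}$$

Put $\varepsilon=1/(4MN^2)$ and
$$A\xi=\xi-\Big(\frac1N+\varepsilon\Big)\langle\xi,\mathbf 1\rangle\mathbf 1.$$
This map is the identity on $\mathbf 1^\perp$, and $A\mathbf 1=-N\varepsilon\mathbf 1$, so it is invertible. Let $K_k=AX$, and let $a_j^k=Ae_j$, where $e_j$ is the $j$th unit vector. Then $\sum_ja^k_j<0$.

We verify (7). If it fails, then $A\xi<0$ for some $\xi=\eta-\eta'+te_j$ with $\eta,\eta'\in X$. Put $\sigma=\langle\xi,\mathbf 1\rangle$. Summing the components of $A\xi$ gives $\sigma>0$. Each $\xi_i$ is less than $(1/N+\varepsilon)\sigma$, and therefore each is greater than $(1/N-(N-1)\varepsilon)\sigma$. Consequently

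$$\xi_i>\frac\sigma{2N}>0,\qquad|\xi_i-\xi_{i'}|<N\varepsilon\sigma<\frac{\xi_i}{2M}\qquad\text{for all }i,i'. \tag{9}$$

For $i\ne j$ we have $\xi_i=\eta_i-\eta_i'$. Let $q$ be the first position at which the digits of $\eta$ and $\eta'$ differ in a coordinate other than $j$. Then
$$(5M)^q\xi_i=m_i+\theta_i\qquad(i\ne j),$$
where $|\theta_i|<1/4$, the integer $m_i$ is a multiple of $\pi_i$, $|m_i|\le M-1$, and not all $m_i$ vanish. In particular $(5M)^q\xi_i<M$. By (9),
$$|m_i-m_{i'}|<\tfrac12+\tfrac12=1.$$
So the $m_i$ with $i\ne j$ are all equal. Their common value is a nonzero multiple of $\prod_{i\ne j}\pi_i\ge M$, which is impossible. This proves (7).

Apply Lemma 3.2 to the whole sequence $(K_k)$. As $k\to\infty$, the bound in (8) tends to $N(N-2)/(N-1)=N-1-1/(N-1)$. □

**Remark 3.2.** For three objectives, the exceptional set has dimension at most $1$ under MPEC LICQ, and it has dimension at least $3/2$ in Theorem 3.3. By Theorem 3.1(III), the set in Theorem 3.3 is always $\mathcal H^{N-1}$-null. We do not determine its largest possible dimension.

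## 4. The KKT approach.

We return to (BLPP) and the notation of §1. S-stationarity in Ye [17, Definition 3.1] is, for the Pareto preference, Definition 3.1 applied to (KP).

We say that the KKT approach is *valid* at a feasible point of (KP) if all nearby feasible points $(x,y,u)$ of (KP) have $y\in S(x)$. This holds, for example, when $f$ and the $g_i$ are convex in $y$.

**Theorem 4.1.** (I) *For each (BLPP) there is a $\sigma$-crease $E$ with the following property. Let $(\bar x,\bar y)$ be a local weak Pareto solution with $F(\bar x,\bar y)\notin E$, and let $\bar u$ be a lower-level multiplier such that the KKT approach is valid at $(\bar x,\bar y,\bar u)$. This point is S-stationary for (KP) under either of the following conditions:*

(i) *MPEC LICQ holds there.*

(ii) *There is no constraint $G\le0$, the lower-level constraints are $g(x,y)=Cy-c$, and $\nabla_x(\nabla_yf)(\bar x,\bar y)$ has rank $m$.*

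(II) *Conversely, let $E$ be a $\sigma$-crease and let $\kappa\ge1$. There is a (BLPP) with a $C^\kappa$ objective, no constraint $G\le0$, and lower level $\min\{\frac12(y-x_0)^2:y\ge0\}$, where $x=(w,x_0)$, for which MPEC LICQ holds everywhere and every point of $E$ is the value of a local weak Pareto solution that is not S-stationary.*

*Proof.* (I) Let $E$ be the set $E_1$ for (KP). By validity, $(\bar x,\bar y,\bar u)$ is a local weak Pareto solution of (KP). Case (i) is then Theorem 3.1(I).

In case (ii), it suffices by Theorem 2.1(I), (F1), and (F2) to write each $(d_x,d_y,d_u)\in\mathcal L$ as a sum of two attainable directions. Choose $d_x'$ with $\nabla_x(\nabla_yf)(\bar x,\bar y)d_x'+C^Td_u=0$, and put
$$d^1=(d_x-d'_x,\,d_y,\,0),\qquad d^2=(d_x',\,0,\,d_u).$$
Along either direction, the complementarity constraints hold exactly for small steps $t>0$, and the equation $\nabla_yf+C^Tu=0$ holds up to $o(t)$. By the rank assumption and the implicit function theorem, a change of $x$ of size $o(t)$ restores the equation. Hence both directions are attainable.

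(II) The constraints of (KP) are $u=y-x_0$ and $0\le y\perp u\ge0$, and they satisfy MPEC LICQ. The substitution $s=(y,y-x_0)$ identifies their feasible set and linearization cones with those of (6) for $\ell=2$. Apply Theorem 3.2. □

**Remark 4.1.** Condition (ii) allows linearly dependent lower-level constraints and nonunique multipliers. For two objectives and a convex lower level, Theorem 4.1(I) shows that the conclusion of Ye [17, Theorem 3.1(III)] holds for a $C^1$ objective and the Pareto preference at all but countably many values.

## 5. The combined approach.

When the KKT approach is not valid, Ye [17] adds to (KP) the constraint $f(x,y)-V(x)\le0$, where $V$ is the lower-level value function. The combined problem is *partially calm* at $\bar z=(\bar x,\bar y,\bar u)$ if, for some $\mu>0$, this point is a local weak Pareto solution for
$$F_\mu=F+\mu(f-V)\mathbf 1$$
on the feasible region of (KP).

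Suppose that $V$ is Lipschitz near $\bar x$. By Farkas' lemma, $\bar z$ is *S-stationary based on the value function* (Ye [17, Definition 4.2]) exactly when there are $\lambda\in\Delta$, $\mu\ge0$, and $\xi$ in the Clarke generalized gradient $\partial^cV(\bar x)$ with

$$\langle\lambda,\nabla F(\bar x,\bar y)(d_x,d_y)\rangle+\mu\big[\nabla f(\bar x,\bar y)^T(d_x,d_y)-\xi^Td_x\big]\ge0\qquad\text{for all }(d_x,d_y,d_u)\in\mathcal L. \tag{10}$$

Here $\mathcal L$ is the linearization cone of (KP). The case $\mu=0$ is S-stationarity for (KP).

**Theorem 5.1.** *Let $\Sigma$ be the set of feasible points $(\bar x,\bar y,\bar u)$ of (KP) at which MPEC LICQ holds and for which $(\bar x,\bar y)$ is a local weak Pareto solution of (BLPP).*

(I) *There is a $\sigma$-crease $E$ such that a point of $\Sigma$ with value outside $E$ is S-stationary based on the value function, provided that partial calmness holds there and $V$ is Lipschitz near $\bar x$ and differentiable at $\bar x$.*

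(II) *With no assumption on calmness or on $V$, the points of $\Sigma$ that are not S-stationary for (KP) form a countably $(n-1)$-rectifiable set, and so do their values. If $N\ge n+1$, these values are therefore countably $(N-2)$-rectifiable.*

(III) *If $1\le N\le n$, there is a (BLPP) with polynomial data and locally Lipschitz $V$ such that every point of a hyperplane in $R^N$ is the value of a partially calm point of $\Sigma$ that is not S-stationary based on the value function.*

*Proof.* (I) We have $f-V\ge0$ on the feasible region of (KP), so partial calmness persists when $\mu$ is increased. Set $F_\mu=0$ where $V$ is not finite. Let $E$ be the union of the sets $E_1$ for the objectives $F_\mu$, $\mu=1,2,\dots$, on that region. At the point considered, $F_\mu$ equals $F$ and is differentiable. Theorem 3.1(I) gives (10) with $\xi=\nabla V(\bar x)\in\partial^cV(\bar x)$.

(II) Divide the points in question into finitely many classes according to which of the constraints $g_i\le0$, $u_i\ge0$, and $G_i\le0$ are active. By MPEC LICQ, each class is covered by countably many $C^1$ manifolds of dimension $n-j$, where $j$ is the number of biactive indices plus the number of active $G_i$. Only the classes with $j=0$ need further argument.

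Cover such a class by countably many Lipschitz $C^1$ charts $\psi$ defined on open subsets of $R^n$. At a point $\psi(\bar\eta)$ of the class, $\mathcal L$ is the tangent space of the manifold. Because this point is not S-stationary, some direction strictly decreases all components of $F\circ\psi$ to first order. By continuity, there are a rational open ball $U\ni\bar\eta$ and a cone $C$ generated by a rational open ball, with $0\notin C$, such that
$$\nabla(F\circ\psi)(\eta)c<0\qquad\text{for all }\eta\in U,\ c\in C.$$
Choose also a rational open ball $B\ni(\bar x,\bar y)$ on which $(\bar x,\bar y)$ is weakly Pareto optimal for (BLPP). There are only countably many quadruples $(\psi,U,C,B)$.

Suppose that $\eta$ and $\eta'$ have the same quadruple. If $\eta-\eta'\in C$, integration along the segment between them gives $F(\psi(\eta))<F(\psi(\eta'))$. Both points give feasible pairs of (BLPP) in $B$, so this is impossible. A subset of $R^n$ whose differences avoid a nonempty open cone lies in a Lipschitz graph over a hyperplane. This proves the assertion for the points. The assertion for their values follows because $F$ is locally Lipschitz.

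(III) Write $x=(w,x_0)\in R^{n-1}\times R$, and take the lower-level problem
$$\min_{y\in R^2}\ \tfrac12(y_1-x_0)^2+y_2(1-y_2-x_0)\quad\text{s.t.}\quad y_1\ge0,\quad y_2\ge0,\quad y_2\le1.$$
The second term is strictly concave in $y_2$, so it is minimized only at $y_2=0$ or $y_2=1$. Thus
$$V(x)=\tfrac12\min(x_0,0)^2-\max(x_0,0).$$
Let
$$F(x,y)=(w_1,\dots,w_{N-1},\,-w_1-\dots-w_{N-1})-y_1\mathbf 1,$$
and consider the points with $x_0=0$, $y=0$, $u=(0,1,0)$, and $w$ arbitrary. Their values fill $\mathbf 1^\perp$.

Nearby feasible pairs of (BLPP) have $x_0\le0$ and $y=0$. The components of $F$ sum to zero there, so our points are local Pareto solutions.

The equations of (KP) are
$$y_1-x_0-u_1=0,\qquad1-2y_2-x_0-u_2+u_3=0.$$
Their gradients and those of $y_1,u_1,y_2,u_3$ are linearly independent, so MPEC LICQ holds. Nearby feasible points of (KP) have $y_2=0$ and $f-V=\max(x_0,0)=y_1$. The components of $F_\mu$ with $\mu=1$ therefore sum to zero at those points, which gives partial calmness.

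Finally, let $d$ have components $1$ in $y_1$ and $u_1$, and $0$ elsewhere. Then $d\in\mathcal L$, and the left side of (10) equals $-1$ for all $\lambda$, $\mu$, and $\xi$. □

**Remark 5.1.** When there are more objectives than upper-level variables, (II) shows that the value function is needed only over a countably $(N-2)$-rectifiable set of values of points in $\Sigma$. When $N\le n$, (III) shows that the conclusion of Ye [17, Theorem 4.1(III)] can fail on a set of values of dimension $N-1$. In particular, differentiability of $V$ cannot be omitted from (I).
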